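\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,tabularx,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{remark*}{Remark}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Clin}{\mathsf{C}_{\mathrm{lin}}}
\newcommand{\Tavg}{T_{\mathrm{avg}}}
\newcommand{\Tfix}{T_{\mathrm{fix}}}
\allowdisplaybreaks

\title{Private Information Retrieval on Complete Graphs with Bounded Subpacketization and Order-Optimal Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information retrieval (PIR) on the complete graph, each pair of the $N$ servers shares one file. Schemes with low subpacketization allow the files to be short, but for short files the queries can cost more than the whole database. We show that any linear scheme on a sufficiently large complete graph can be lifted to all larger ones, with the same subpacketization, nearly the same download per server, and very short queries. Consequently, for every $\epsilon>0$ and all large $N$, a fraction $1-\epsilon$ of the linear capacity is achieved with subpacketization independent of $N$. In this scheme each server exchanges $O_\epsilon(\log\log N)$ bits on average and $O(\log N)$ bits in the worst case, counting both upload and download. Privacy is perfect and there is no decoding error. We prove converses of matching order for all schemes, linear or not. Thus the communication complexity of PIR on the complete graph with one-bit files is $\Theta(N\log\log N)$ with variable-length messages and $\Theta(N\log N)$ with fixed-length messages, and both orders are attained at rate $(4/3-\epsilon)/N$. The lifting also applies to balanced complete bipartite graphs and to multigraph extensions of fixed multiplicity.
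\end{abstract}

\section{Introduction}
\label{sec:intro}

A client wishes to read one of $K$ files held by $N$ non-colluding servers, and no server should learn which one. This is the problem of private information retrieval (PIR) \cite{chor}. In \textit{graph-based replication} \cite{raviv}, the servers are the vertices of a graph, and each edge is a file kept at its two endpoints. The complete graph $K_N$ is the benchmark for this model, since a scheme for it serves every simple graph on $N$ vertices.

Following \cite{sunjafar}, work on this model measures a scheme by its \textit{rate}, the file size divided by the download, and ignores the queries. That is justified when files are long. Recent work asks for schemes that also operate on short files, that is, with small \textit{subpacketization} $L$. Ge, Wang, Xu and Zhang pose this as one of their two main problems \cite[Question 1.4]{ge}. Shanbhag and Krishnan \cite{sk} give schemes with $L=1$, and suggest that null queries could lead to capacity-achieving schemes of minimal subpacketization for some classes of graphs. They also name lower upload cost as the advantage of their scheme on $K_N$.

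Two questions arise. First, must the subpacketization grow with the system if the rate is to stay close to the best possible? Second, is PIR on graphs worthwhile for short files once the queries are counted? The second question is not a matter of constants. On $K_N$, the queries of \cite{sk} have total entropy $\binom N2+N-1$ bits, whereas a database of one-bit files can be downloaded in full with $\binom N2$ bits.

For complete graphs, we answer the first question for linear schemes, and we determine the order of the total communication over all schemes. One construction does both; see Table~\ref{tab}. The contributions and the organization are as follows.

\begin{itemize}[leftmargin=*]
\item Section~\ref{sec:model} gives the model. Section~\ref{sec:null} presents a building block: a scheme with $L=1$ and rate at least $1/(N-N2^{-r-1})$ for the complete multigraph with $r$ files per pair of servers.
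\item Section~\ref{sec:lift} proves our main result, a lifting theorem for linear schemes. It implies that, for fixed $\epsilon>0$ and large $N$, a fraction $1-\epsilon$ of the linear capacity of $K_N$ is achieved with a file size that does not depend on $N$. The total communication is $O_\epsilon(N\log\log N)$ bits on average, and $O(N\log N)$ bits with fixed-length messages. With one-bit files, the same bounds hold at rate $(4/3-\epsilon)/N$ on every simple graph with $N$ vertices. The lifting extends to fixed $r$ and to balanced blow-ups of any fixed graph, such as $K_{N/2,N/2}$.
\item Section~\ref{sec:converse} shows that every scheme on $K_N$ or $K_{N/2,N/2}$, linear or not, needs $\Omega(N\log\log N)$ and $\Omega(N\log N)$ bits in these two senses. Hence an almost optimal linear rate costs nothing in the order of the total communication.
\end{itemize}

The lifting theorem is asymptotic, and its constants are very large. It does not determine the value of the linear capacity. We discuss these limits in Section~\ref{sec:discussion}.

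\textit{Notation:} We write $[N]=\{1,\dots,N\}$, and logarithms are to base $2$. The multigraph obtained from $G$ by taking $r$ copies of each edge is $G^{(r)}$. We identify $\{0,1\}^i$ with the field $\Fb_{2^i}$ through a fixed basis. The symbol $\phi$ denotes a null query, which receives no response. The \textit{mass} of a measure is its total weight.

\begin{table}[t]
\centering
\caption{Schemes for $K_N$ as $N\to\infty$. Here $\epsilon>0$ is fixed and $\Clin$ is the linear capacity.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabularx}{\textwidth}{|l|l|X|X|}
\hline
\textbf{Scheme}&\textbf{Rate}&\textbf{Subpacketization}&\textbf{Expected total communication (bits)}\\ \hline
\cite{kong}&$(6/5+o(1))/N$&$3\cdot2^{N-2}$&upload not optimized\\ \hline
\cite{ge}&$(4/3-o(1))/N$&$(N!)^{O(1)}$, reducible to $1$&upload not optimized\\ \hline
\cite{sk}&$1/(N-1)$&$1$&$\Theta(N^2)$\\ \hline
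Corollary~\ref{cor:cap}&$(1-\epsilon)\Clin(K_N)$&$O_\epsilon(1)$&$O_\epsilon(N\log\log N)$\\ \hline
Corollary~\ref{cor:bit}&$(4/3-\epsilon)/N$&$1$&$O_\epsilon(N\log\log N)$\\ \hline
Any scheme (Theorem~\ref{thm:converse})&any&any&$\Omega(N\log\log N)$\\ \hline
\end{tabularx}
\end{table}

\section{System Model and Relevant Literature}
\label{sec:model}

\subsection{System model}
Let $G$ be a simple graph on $[N]$ and let $\Fb$ be a finite field. In $G^{(r)}$, each edge $\{x,y\}$ carries $r$ files, stored at servers $x$ and $y$. The files are independent and uniform on $\Fb^L$, where $L$ is the subpacketization. One-bit files correspond to $\Fb=\Fb_2$ and $L=1$. We write $W_{x,y}=W_{y,x}\in\Fb^{rL}$ for the \textit{bundle} of all $r$ files on the edge.

The client has a desired file index $\theta$. Using private randomness independent of the files, it sends a query $Q_x$ to each server $x$. The response $A_x$ is a function of $Q_x$ and the files at $x$. \textit{Correctness} means that, for each $\theta$, the queries and responses determine the desired file. \textit{Privacy} means that the distribution of each $Q_x$ does not depend on $\theta$. The rate is
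\[
R=\frac{L\log|\Fb|}{\sum_xH(A_x|Q_x)}.
\]

A scheme is \textit{linear} if each query specifies a matrix over $\Fb$, and the response is the product of this matrix with the vector of stored symbols. The null query is the matrix with no rows. The \textit{normalized download} of a linear scheme is
\[
\delta=\frac1{NL}\sum_x\mathbb E[\text{number of rows in the matrix of server }x].
\]
We have $R\ge1/(\delta N)$, with equality once dependent rows are deleted. The \textit{linear capacity} $\Clin$ is the supremum of $R$ over linear schemes, for all $\Fb$ and $L$. Equivalently, $\Clin=1/(\delta^*N)$, where $\delta^*$ is the infimum of $\delta$. Any scheme restricts to a subgraph by setting the missing files to zero.

To count all the communication, we encode the queries of each server by a prefix-free binary code. A response is a binary string whose length is determined by the query. We use two measures.
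\begin{itemize}[leftmargin=*]
\item The \textit{variable-length cost} $\Tavg$ is the expected total length of all queries and responses.
\item The \textit{fixed-length cost} is $\Tfix=\sum_xT_x$, where $T_x$ is the length of the longest query of server $x$ plus that of its longest response.
\end{itemize}

\subsection{Summary of relevant literature}
The rate $1/N$ of \cite{raviv} for $K_N$ was improved in \cite{sadeh} and \cite{kong}, and then to $(4/3-o(1))/N$ in \cite{ge}. The last work also proves an upper bound of about $1.3922/N$. It takes linear responses as part of its model, noting that all known schemes have this form. Its Theorem~1.14 reduces the subpacketization to $1$ for schemes that have an independence property and download at most one file's worth from each server. Our lifting theorem needs no structural property beyond linearity. Later work has studied relaxed privacy requirements on graphs \cite{vidya,seshadri,meel}. We know of no earlier scheme for $K_N$ with rate $\Omega(1/N)$ and upload $o(N^2)$.

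Total communication is the original cost measure for PIR \cite{chor,dvirgopi}. Upload has also been studied together with the rate \cite{tian,blackburn}. These works use full replication or a storage pattern chosen by the designer. In our setting the pattern is given, and two servers share only a bounded number of files.

Our construction draws on several known ideas. Simulating one server by adding the responses of many underlies PIR codes \cite{fvy}. Recovering an item from a block sum and the other members of its block is the mechanism of the star-graph scheme of \cite{sk}; see also \cite{sadeh,ck}. Null queries are used in \cite{tian,ge,sk}. Bounding the probability of each query, and then filling up with dummy queries, is in the spirit of smooth codes \cite{kt}. Hash functions with short seeds go back to \cite{wc}.

\section{A PIR Scheme with Frequent Null Queries}
\label{sec:null}

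We will need a scheme in which every server is idle with a probability that does not decrease with $N$.

\begin{theorem}\label{thm:null}
Let $N\ge2$ and $r\ge1$. For every $\Fb$ and every $L\ge1$, there is a linear scheme for $K_N^{(r)}$ in which each server receives $\phi$ with probability $2^{-r-1}$, and otherwise returns $L$ symbols. Its normalized download is $1-2^{-r-1}$.
\end{theorem}

\begin{remark*}[Comparison with prior work]
For $r=1$ this gives rate at least $4/(3N)$, the asymptotic value obtained in \cite{ge}. For $r\ge2$ and $N\ge5$ it improves on the rate $1/(N-2^{1-r})$ of \cite{sk}. The upper bound of \cite{kong} is $1/(N-(N-1)2^{-r})$.
\end{remark*}

\subsection{Query generation and responses}
Put $p=2^{-r-1}$ and $q=p/(1-p)$. Let the desired file be the $j$-th file on $\{u,v\}$, and call the servers other than $u,v$ \textit{ordinary}. The client chooses a block $z_{x,y}\in\{0,1\}^r$ for each ordered pair of distinct servers, and declares each server idle or active. All the choices below use independent randomness.
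\begin{enumerate}[leftmargin=*]
\item Choose $z_{u,v}$ uniformly, and obtain $z_{v,u}$ from it by flipping coordinate $j$. If $z_{u,v}=0$, then $u$ is idle with probability $1/2$. If $z_{v,u}=0$, then $v$ is idle with probability $1/2$. In all other cases they are active.
\item Each ordinary server is idle with probability $p$.
\item For each pair of active ordinary servers $x,y$, the block $z_{x,y}=z_{y,x}$ is zero with probability $q^2$. Otherwise it is a uniform nonzero block.
\item Each active ordinary server $x$ is \textit{detached} with probability $q^2$. If it is not detached, then for each active $y\in\{u,v\}$ the block $z_{x,y}=z_{y,x}$ is a uniform nonzero block.
\end{enumerate}
All remaining blocks are zero. Idle servers receive $\phi$. An active server $x$ receives $(z_{x,y})_{y\ne x}$. It returns the signed sum of the files selected by these blocks, with sign $+$ when $y>x$ and sign $-$ when $y<x$.

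\subsection{Verifying correctness and privacy}
All blocks of an idle server are zero. Every undesired file is selected by both of its servers or by neither, and the desired file is selected by exactly one. So the responses add up to the desired file, up to a known sign.

Each server is idle with probability $p$. Let $\pi$ be the distribution of a block that is zero with probability $q$ and otherwise uniform nonzero. We show that, given that a server is active, its blocks are independent with distribution $\pi$.

Its blocks towards ordinary servers are independent of one another and of its remaining blocks. Each is zero with probability $p+(1-p)q^2=q$, and is otherwise uniform nonzero. Given that $u$ is active, $z_{u,v}$ is zero with probability $p/(1-p)=q$ and is otherwise uniform nonzero. The same holds for $v$.

Finally, consider $(z_{x,u},z_{x,v})$ for an active ordinary $x$. Servers $u$ and $v$ are never both idle. Hence both blocks are zero with probability $q^2$. Only the first is nonzero with probability $(1-q^2)p=q(1-q)$, and likewise for the second. Both are nonzero with probability $(1-q^2)(1-2p)=(1-q)^2$. Nonzero blocks are independent and uniform, so the pair has distribution $\pi\times\pi$. This proves Theorem~\ref{thm:null}.

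\section{Lifting Linear Schemes to Larger Graphs with Short Queries}
\label{sec:lift}

The following theorem is our main result.

\begin{theorem}\label{thm:lift}
Let $r\ge1$ and $M\ge2^{9(r+10)}$. Suppose that $K_M^{(r)}$ has a linear scheme over $\Fb$ with subpacketization $L$ and normalized download $\delta\le1$. Then, for every $N\ge M$, the multigraph $K_N^{(r)}$ has a linear scheme over $\Fb$ with subpacketization $L$ such that
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item the normalized download is at most $\delta+2^{r+9}M^{-1/9}$;
\item each server exchanges at most $c_1\log\log N$ bits on average;
\item $T_x\le c_0\log N+c_1\sqrt{\log N}$ for each server $x$.
\end{enumerate}
Here $c_0$ is an absolute constant, and $c_1$ depends only on $M,L,r$ and $|\Fb|$.
\end{theorem}

\begin{corollary}\label{cor:cap}
For every $r\ge1$ and $\epsilon>0$ there are a field $\Fb$ and an integer $L$ with the following property. For all sufficiently large $N$, the multigraph $K_N^{(r)}$ has a linear scheme over $\Fb$ with subpacketization $L$ and
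\[
R\ge(1-\epsilon)\,\Clin\big(K_N^{(r)}\big),\qquad \Tavg=O_{\epsilon,r}(N\log\log N),\qquad \Tfix=O(N\log N).
\]
\end{corollary}
\begin{IEEEproof}
Let $\delta_N^*$ be the infimum of the normalized download on $K_N^{(r)}$. Restricting a scheme to the $M$ servers with the smallest expected download shows that $\delta_M^*\le\delta_N^*$ for $2\le M\le N$. In particular $\delta_N^*\ge\delta_2^*\ge1/2$, since at least $L$ symbols must be downloaded. Also $\delta_M^*<1$ by Theorem~\ref{thm:null}.

Fix $M$ so large that Theorem~\ref{thm:lift} applies with a loss of at most $\epsilon/4$ in (a). Fix a scheme for $K_M^{(r)}$ with $\delta\le\min(1,\delta_M^*+\epsilon/4)$. Its lift has normalized download at most $\delta_M^*+\epsilon/2\le(1+\epsilon)\delta_N^*$.
\end{IEEEproof}

Lifting the scheme of Theorem~\ref{thm:null}, with $r=L=1$ and $\Fb=\Fb_2$, gives the following.

\begin{corollary}\label{cor:bit}
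For every $\epsilon>0$ and all sufficiently large $N$, every simple graph on $N$ vertices has a scheme for one-bit files with $R\ge(4/3-\epsilon)/N$, $\Tavg=O_\epsilon(N\log\log N)$ and $\Tfix=O(N\log N)$.
\end{corollary}

We now prove Theorem~\ref{thm:lift}. The construction has three ideas.
\begin{itemize}[leftmargin=*]
\item The servers are hashed into at most $M$ buckets, and each bucket acts as one server of the given scheme. This needs only short seeds. It retrieves the sum of all files between two buckets, one of which is the desired file.
\item The two buckets are halved repeatedly, and the unwanted halves are subtracted. The $i$-th halving uses requests of $O(i)$ bits, which reach a given server with probability exponentially small in $i$. These costs have a small sum, however large $N$ is.
\item A server that knew its own bucket would learn about $\theta$ from such a request. We therefore color the servers, hash each color separately, and hide from each server the hash of its own color. Null queries then conceal the fact that the two ends of the desired edge have different colors.
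\end{itemize}

\subsection{Preliminaries}
Let $k$ be the largest power of two with $k^9\le M$. Then $k\ge2^{r+10}$ and $k>M^{1/9}/2$. Put
\[
s=8\log k,\qquad \ell=\lceil\log N\rceil,\qquad \lambda=\max(s,\lceil4\log\ell\rceil),\qquad d=\lambda+\ell,\qquad \eta_i=8\cdot2^{-i/4}.
\]
Summing the geometric series gives
\begin{equation}\label{eq:eta}
\sum_{i>s}\eta_i\le43/k^2.
\end{equation}

\subsubsection{Padding}
Let $\mu$ be a measure on a finite set $\Omega$ that does not contain $\phi$. A random variable $Y\in\Omega\cup\{\phi\}$ is \textit{dominated} by $\mu$ if $P(Y=\omega)\le\mu(\omega)$ for all $\omega\in\Omega$. When $\mu$ has mass at most $1$, we also regard it as a distribution by giving the remaining weight to $\phi$.

\begin{lemma}\label{lem:pad}
Let $Y$ be dominated by a measure $\mu$ of mass at most $1$. Using fresh randomness, and changing $Y$ only when $Y=\phi$, one can make its distribution exactly $\mu$.
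\end{lemma}
\begin{IEEEproof}
If $P(Y=\phi)=0$, then $Y$ already has distribution $\mu$. Otherwise, when $Y=\phi$, output $\omega\in\Omega$ with probability $(\mu(\omega)-P(Y=\omega))/P(Y=\phi)$, and output $\phi$ with probability $\mu(\phi)/P(Y=\phi)$. These numbers are nonnegative and sum to $1$.
\end{IEEEproof}
We call this operation \textit{padding $Y$ to $\mu$}.

\subsubsection{Hash functions}
Give the servers distinct $\ell$-bit names. View the name $x$ both as an element of $\Fb_{2^\ell}$ and as a binary polynomial $f_x$ of degree less than $\ell$. Choose independently a uniform \textit{short seed} $(\sigma,\tau)\in(\Fb_{2^{2\lambda}})^2$ and a uniform nonzero \textit{long seed} $\rho\in\Fb_{2^\ell}$. Define
\[
h(x)=\big(\text{the first $\lambda$ bits of }\tau f_x(\sigma),\ \rho x\big)\in\{0,1\}^d .
\]
The map $h$ is injective, and its first $\lambda$ bits depend only on the short seed.

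\begin{lemma}\label{lem:hash}
For $x\ne y$ and $i\le d$, the first $i$ bits of $h(x)$ and $h(y)$ agree with probability at most $2^{1-i}$.
\end{lemma}
\begin{IEEEproof}
We have $f_x(\sigma)=f_y(\sigma)$ with probability at most $\ell2^{-2\lambda}\le2^{-\lambda}$. Otherwise $\tau(f_x(\sigma)-f_y(\sigma))$ is uniform. For $i\le\lambda$ the probability is therefore at most $2^{-\lambda}+2^{-i}\le2^{1-i}$. For $i>\lambda$, note that $\rho(x-y)$ is a uniform nonzero element independent of the short seed. Its first $i-\lambda$ bits vanish with probability at most $2^{\lambda-i}$.
\end{IEEEproof}

\subsubsection{The base scheme}
We modify the given scheme for $K_M^{(r)}$ in three ways, each of which preserves correctness and privacy. First, replace each query by its matrix with dependent rows deleted, so that it has at most $rLM$ rows. Second, with probability $12\cdot2^r/k$, run the scheme of Theorem~\ref{thm:null} instead. Third, relabel the $M$ servers by a uniformly random permutation before running the scheme. A server is sent only its resulting matrix.

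Choose $k2^s=k^9$ of the servers and name them by the pairs $(c,a)\in[k]\times\{0,1\}^s$. We call them \textit{virtual servers}, and we call $c$ the color. Keep the files shared by virtual servers of different colors. Set all other files to zero and delete their columns from the matrices. The result is the \textit{base scheme}.

Exchanging two virtual servers of color $c$ fixes all servers of other colors and preserves the distribution of the random permutation. So the query of $(c,a)$ has a distribution $\mu_c^{\mathrm{base}}$ that depends neither on $a$ nor on the desired file. Under this distribution,
\begin{equation}\label{eq:base}
P(\phi)\ge6/k,\qquad \mathbb E[\text{number of rows}]\le(\delta+12\cdot2^r/k)L .
\end{equation}

\subsection{Reading one entry of an array}
Let $i\ge4$ and $j\in\{i-1,i\}$. Let $X$ be an array with entries in $\Fb^{rL}$, whose rows are indexed by $\Fb_{2^i}$ and whose columns are indexed by $\Fb_{2^j}$. A \textit{task} for row $a$ is a set $S$ of columns, and its result is $X(a,S)=\sum_{b\in S}X(a,b)$. A task for column $b$ is a set $S$ of rows, and its result $X(S,b)$ is defined likewise. We write $\phi$ for the absence of a task.

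The next lemma reads one entry with little help from any row or column other than the row of that entry. We call this row the \textit{hub}. The proof applies the star-graph mechanism twice, so that each spoke of the first star is the center of a second one.

\begin{lemma}\label{lem:read}
There are measures $\mu^{\mathrm{hub}}_{i,j},\mu^{\mathrm{row}}_{i,j},\mu^{\mathrm{col}}_{i,j}$, each supported on $2^{O(i)}$ sets, with masses at most $2^{i-2}\eta_i$, $\eta_i$ and $\eta_i$ respectively, such that the following holds. For every position $(a,b)$, there is a random assignment of at most one task to each row and each column for which
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $X(a,b)$ is a signed sum of the results;
\item the task of row $a$ is dominated by $\mu^{\mathrm{hub}}_{i,j}$, that of any other row by $\mu^{\mathrm{row}}_{i,j}$, and that of any column by $\mu^{\mathrm{col}}_{i,j}$.
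\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $t=2^{\lfloor i/4\rfloor}$, so that $t^4\le2^i$ and $4/t\le\eta_i$. Fix an $\Fb_2$-subspace $D\subseteq\Fb_{2^j}$ of size $t$. For the nonzero $w\in D$, fix $\Fb_2$-subspaces $E_w\subseteq\Fb_{2^i}$ of size $t^2$ that meet pairwise only in $0$. These exist because the plane $(\Fb_{t^2})^2$ embeds additively in $\Fb_{2^i}$ and has $t^2+1$ lines through the origin.

Choose independent uniform nonzero elements $\alpha\in\Fb_{2^j}$ and $\beta\in\Fb_{2^i}$, and assign the following tasks.
\begin{itemize}[leftmargin=*]
\item Row $a$ gets the set $b+\alpha D$.
\item For each nonzero $w\in D$, column $b+\alpha w$ gets the set $a+\beta E_w$.
\item For each nonzero $w\in D$ and nonzero $z\in E_w$, row $a+\beta z$ gets the set $\{b+\alpha w\}$.
\end{itemize}
The rows listed are distinct, and so are the columns. Part (a) is the identity
\[
X(a,b)=X(a,b+\alpha D)-\sum_{w\in D\setminus\{0\}}\Big(X(a+\beta E_w,b+\alpha w)-\sum_{z\in E_w\setminus\{0\}}X(a+\beta z,b+\alpha w)\Big).
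\]

For (b), define
\begin{align*}
\mu^{\mathrm{hub}}_{i,j}(S)&=P(S\text{ is a coset of }\alpha D),\\
\mu^{\mathrm{col}}_{i,j}(S)&=\frac1{2^j-1}\sum_{w\in D\setminus\{0\}}P(S\text{ is a coset of }\beta E_w),\\
\mu^{\mathrm{row}}_{i,j}(\{b'\})&=\frac{t^3}{(2^i-1)(2^j-1)}\qquad\text{for each }b'\in\Fb_{2^j}.
\end{align*}
None of these depends on $(a,b)$, and each is supported on $2^{O(i)}$ sets. The first clearly dominates the task of row $a$. For fixed $w\ne0$, a given column equals $b+\alpha w$ with probability at most $1/(2^j-1)$, independently of $\beta$. This gives the claim for columns. For fixed $z\neq0$, a given row equals $a+\beta z$ with probability at most $1/(2^i-1)$, independently of $\alpha$. There are fewer than $t^3$ pairs $(w,z)$, which gives the claim for the other rows.

The masses of the hub, column and row measures are, in this order,
\[
\frac{2^j}t\le2^{i-2}\cdot\frac4t,\qquad \frac{t-1}{2^j-1}\cdot\frac{2^i}{t^2}\le\frac4t,\qquad \frac{2^jt^3}{(2^i-1)(2^j-1)}\le\frac{4t^3}{2^i}\le\frac4t.
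\]
Since $4/t\le\eta_i$, the lemma follows.
\end{IEEEproof}

\begin{example}
Take $i=j=4$, $D=\{0,1\}$ and $E_1=\Fb_4\subset\Fb_{16}$. The hub returns $X(a,b)+X(a,b+\alpha)$. Column $b+\alpha$ returns a sum of four entries, one of which is $X(a,b+\alpha)$. The rows of the other three entries return them separately. Each of these three positions is uniform outside row $a$ and column $b$.
\end{example}

A task is always transmitted as the index of its set in a fixed list of the possible sets. The values $a,b,\alpha,\beta$ are not sent.

\subsection{Query generation}
Let the desired file lie on the edge $\{u,v\}$, with $u<v$. The client repeats the following \textit{trial} until it succeeds. Nothing is sent during the trials.

\textit{Step 1: Colors and labels.} Sample independent hash functions $h_0,h_1,\dots,h_k$. The color $\chi(x)\in[k]$ of server $x$ is given by the first $\log k$ bits of $h_0(x)$. Its \textit{label of length $i$}, written $[x]_i$, is the first $i$ bits of $h_{\chi(x)}(x)$. If $\chi(u)=\chi(v)$, the trial fails. Otherwise, let $U_1$ and $U_2$ be the color classes of $u$ and $v$.

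\textit{Step 2: Base queries.} The \textit{bucket} of the virtual server $(c,a)$ is the set of servers $x$ with $\chi(x)=c$ and $[x]_s=a$. For two virtual servers of different colors, define their bundle as the sum of $W_{x,y}$ over $x$ in the first bucket and $y$ in the second. Run the base scheme on the virtual edge that joins the buckets of $u$ and $v$, asking for the position that the desired file has in its bundle. The \textit{base query} $B_x$ of server $x$ is the matrix generated for its bucket.

\textit{Step 3: Tasks.} For each \textit{level} $i=s+1,\dots,d$, apply Lemma~\ref{lem:read} twice, always with fresh randomness. We call each application a \textit{reading}.
\begin{itemize}[leftmargin=*]
\item In the first reading, the rows are the labels of length $i$ in $U_1$, and the columns are the labels of length $i-1$ in $U_2$. The target row is $[u]_i$ with its last bit flipped. The target column is $[v]_{i-1}$.
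\item In the second reading, the rows are the labels of length $i$ in $U_2$, and the columns are the labels of length $i$ in $U_1$. The target row is $[v]_i$ with its last bit flipped. The target column is $[u]_i$.
\end{itemize}
In both readings, the entry $X(a,b)$ is the sum of $W_{x,y}$ over the servers $x$ with row label $a$ and the servers $y$ with column label $b$. All binary strings of the given lengths are used as indices, and an empty sum is zero. Each server of $U_1\cup U_2$ inherits the task of its row or column.

The tasks of a server $x\in U_1\cup U_2$ are arranged in a \textit{list} of slots. The server lies in the hub row of at most one reading, namely at the level where its label first differs from that of $u$ (if $x\in U_1$) or of $v$ (if $x\in U_2$). This task and its level go into a single \textit{hub slot}. There is also one \textit{helper slot} for each reading. It holds the task of $x$ in that reading if $x$ is not in the hub row. Unused slots hold $\phi$.

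\textit{Step 4: Padding the tasks.} Let $Z_x$ consist of the seeds of $h_0$ and of all $h_c$ with $c\in[k]\setminus\{\chi(x)\}$. For $x\in U_1\cup U_2$, the client pads the slots separately.
\begin{itemize}[leftmargin=*]
\item Conditionally on $\theta$ and all the seeds, it pads each helper slot to the appropriate measure $\mu^{\mathrm{row}}_{i,j}$ or $\mu^{\mathrm{col}}_{i,j}$.
\item Conditionally on $\theta$ and $Z_x$ only, it pads the hub slot to the measure $(i,S)\mapsto2^{2-i}\mu^{\mathrm{hub}}_{i,j}(S)$, for $s<i\le d$. Here $j=i-1$ for $x\in U_1$ and $j=i$ for $x\in U_2$.
\end{itemize}
For $e\in\{1,2\}$, let $\nu_e$ be the product of these slot distributions for a server in $U_e$. It depends only on $e,s$ and $d$. By Lemma~\ref{lem:read} and \eqref{eq:eta}, a list drawn from $\nu_e$ has at most $3\sum_{i>s}\eta_i\le129/k^2$ tasks on average.

Next, set $Y_x=(\chi(v),1,\text{list})$ for $x\in U_1$ and $Y_x=(\chi(u),2,\text{list})$ for $x\in U_2$. If the list has no task, or if $x\notin U_1\cup U_2$, set $Y_x=\phi$ instead. For each color $c$, define
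\[
\mu_c^{\mathrm{extra}}(c',e,\text{list})=\nu_e(\text{list})\qquad\text{for all }c'\ne c,\ e\in\{1,2\}\text{ and nonempty lists}.
\]
Summing over the fewer than $2k$ pairs $(c',e)$ shows that, under this measure,
\begin{equation}\label{eq:extra}
P(\text{not }\phi)\le\mathbb E[\text{number of tasks}]\le258/k\le1/2.
\end{equation}
For every server $x$, the client pads $Y_x$ to $\mu^{\mathrm{extra}}_{\chi(x)}$, conditionally on $\theta$ and $Z_x$. Claim~\ref{claim:law} below justifies the paddings in this step.

\textit{Step 5: Forming the queries.} If $B_x=Y_x=\phi$, set $Q_x=\phi$. Otherwise $Q_x$ consists of $B_x$, $Y_x$ and the short seeds in $Z_x$. If $Y_x=(c',e,\text{list})$ has a task of level greater than $\lambda$, the long seed of $h_{c'}$ is included as well. Call a query \textit{heavy} if the levels of its helper tasks add up to more than $16\log N$. The trial fails if some $Q_x$ is heavy, and succeeds otherwise.

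\textit{Final padding.} Define a reference distribution $\mu_x$ on queries as follows. Sample $h_0,\dots,h_k$ without any conditioning. Draw $B_x$ from $\mu^{\mathrm{base}}_{\chi(x)}$ and, independently, $Y_x$ from $\mu^{\mathrm{extra}}_{\chi(x)}$. Then form the query as in Step 5. For $\omega\ne\phi$, let
\begin{equation}\label{eq:final}
\mu_x^*(\omega)=\begin{cases}\mu_x(\omega)/(1-3/k)&\text{if $\omega$ is not heavy},\\0&\text{otherwise}.\end{cases}
\end{equation}
After the first successful trial, the client pads each $Q_x$ to $\mu_x^*$, conditionally on $\theta$, and sends the result.

\subsection{Responses}
Suppose that $Q_x\neq\phi$. From the short seeds, server $x$ finds every bucket of a color other than its own. For each such bucket it adds up $W_{x,y}$ over the members $y$. It applies the matrix $B_x$ to these sums and returns the result.

If $Y_x=(c',e,\text{list})$, the server also answers each task $S$ in the list. It returns the sum of $W_{x,y}$ over the servers $y$ of color $c'$ whose label lies in $S$. The length of these labels is determined by $e$ and the slot and level of the task, and it is at most that level. So the query contains the seeds required. The whole response is linear in the files at $x$.

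\subsection{Verifying correctness}
Padding only fills in values that were $\phi$. Hence every base query and every task from Steps 2 and 3 of the successful trial is answered. By linearity, the responses to $B_x$ within a bucket add up to the response of its virtual server. In the same way, the responses of the servers in a row or column add up to the result of its task.

Define
\[
\Sigma(i,j)=\sum_{\substack{x\in U_1\\ [x]_i=[u]_i}}\ \sum_{\substack{y\in U_2\\ [y]_j=[v]_j}}W_{x,y}.
\]
The base scheme returns the desired position of the bundle $\Sigma(s,s)$. At level $i$, the first reading returns $\Sigma(i-1,i-1)-\Sigma(i,i-1)$, and the second returns $\Sigma(i,i-1)-\Sigma(i,i)$. Subtracting all of these leaves the desired position of $\Sigma(d,d)$. The hash functions are injective, so $\Sigma(d,d)=W_{u,v}$.

\subsection{Verifying privacy}
The measure $\mu_x^*$ does not depend on $\theta$. It therefore suffices to check that every padding satisfies the hypothesis of Lemma~\ref{lem:pad}.

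\begin{claim}\label{claim:law}
The paddings in Step 4 are valid. Given $\theta$ and any value of $Z_x$ with $\chi(u)\ne\chi(v)$, the pair $(B_x,Y_x)$ after Step 4 has distribution $\mu^{\mathrm{base}}_{\chi(x)}\times\mu^{\mathrm{extra}}_{\chi(x)}$.
\end{claim}
\begin{IEEEproof}
Let $x\in U_e$. The helper slots are dominated as required by Lemma~\ref{lem:read}.

Consider the hub slot. If $x\in\{u,v\}$, it holds $\phi$. Otherwise, $x$ lies in the hub row at level $i$ only if its first $i-1$ label bits agree with those of $u$ (for $e=1$) or $v$ (for $e=2$). Given $Z_x$, the hash function of the color of $x$ still has its original distribution. By Lemma~\ref{lem:hash}, this agreement has probability at most $2^{2-i}$. Given all the seeds, the task of the hub row is dominated by $\mu^{\mathrm{hub}}_{i,j}$. So the hub slot is dominated by the stated measure, whose mass is at most $\sum_{i>s}\eta_i<1$.

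Now condition on all the seeds. This fixes the reading, if any, in which $x$ lies in the hub row. Before padding, the hub slot depends only on the randomness of that reading, and the helper slot of that reading holds $\phi$. Each other helper slot depends only on the randomness of its own reading. The matrix $B_x$ depends only on the randomness of the base scheme. Thus $B_x$ and all the slots are independent, and they remain so after the slots are padded.

Moreover, once $Z_x$ is fixed, the distributions of $B_x$ and of the padded helper slots do not depend on $h_{\chi(x)}$. Averaging over this hash function therefore preserves the independence. So, given $\theta$ and $Z_x$, the list has distribution $\nu_e$ and is independent of $B_x$, which has distribution $\mu^{\mathrm{base}}_{\chi(x)}$.

It follows that $Y_x$, before its own padding, is dominated by $\mu^{\mathrm{extra}}_{\chi(x)}$ and is independent of $B_x$. This also holds for $x\notin U_1\cup U_2$, where $Y_x=\phi$. Lemma~\ref{lem:pad} and \eqref{eq:extra} complete the proof.
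\end{IEEEproof}

The query formed in Step 5 is a function of $(Z_x,B_x,Y_x)$. Hence, in a single trial,
\begin{equation}\label{eq:dom}
P\big(\chi(u)\ne\chi(v),\ Q_x=\omega\mid\theta\big)\le\mu_x(\omega)\qquad\text{for every }\omega.
\end{equation}

\begin{claim}\label{claim:fail}
For every $\theta$, a trial fails with probability at most $3/k$.
\end{claim}
\begin{IEEEproof}
By Lemma~\ref{lem:hash}, $P(\chi(u)=\chi(v))\le2/k$. Let $\Lambda$ be the sum of the levels of the helper tasks in a list drawn from $\nu_e$. The helper slots are independent, and there are two at each level. So
\[
\mathbb E\,2^{\Lambda/8}\le\prod_{i>s}\big(1+\eta_i2^{i/8}\big)^2\le\exp\Big(16\sum_{i>s}2^{-i/8}\Big)\le e^{177/k}\le2 .
\]
By Markov's inequality, $\nu_e(\Lambda>16\log N)\le2/N^2$. Thus $\mu_x$ gives weight at most $4k/N^2$ to heavy queries. By \eqref{eq:dom} and a union bound over the servers, a trial fails in Step 5 with probability at most $4k/N\le1/k$.
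\end{IEEEproof}

By \eqref{eq:dom} and Claim~\ref{claim:fail}, the query $Q_x$ of the first successful trial is dominated by $\mu_x^*$. By \eqref{eq:base} and \eqref{eq:extra}, we have $\mu_x(\phi)\ge(6/k)(1/2)=3/k$. The measure \eqref{eq:final} therefore has mass at most $1$; this is where Theorem~\ref{thm:null} is needed. So the final padding is valid, and server $x$ receives a query with distribution exactly $\mu_x^*$ for every $\theta$.

\subsection{Rate and communication}
Each task is answered with $rL$ symbols. By \eqref{eq:base}, \eqref{eq:extra} and \eqref{eq:final}, the normalized download is at most
\[
\frac{\delta+(12\cdot2^r+258r)/k}{1-3/k}\le\delta+\frac{144\cdot2^r}k\le\delta+2^{r+9}M^{-1/9}.
\]
Here we used $\delta\le1$, $r\le2^{r-1}$ and $k\ge2^{r+10}$. This proves (a).

For the remaining parts, let $O^*(\cdot)$ hide constants that depend on $M,L,r$ and $|\Fb|$. The short seeds take $4\lambda k=O^*(\log\log N)$ bits. The matrix $B_x$, the response to it, and the pair $(c',e)$ take $O^*(1)$ bits. Only the nonempty slots of a list are transmitted. A task of level $i$ has a self-delimiting description of $O(i)$ bits, and its response takes $O^*(1)$ bits.

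Under $\mu_x$, the expected number of tasks of level $i$ is at most $6k\eta_i$. Their descriptions therefore take $O(k\sum_ii\eta_i)=O(k)$ bits on average. The long seed has $\ell$ bits, and it is sent with probability at most $6k\sum_{i>\lambda}\eta_i=O(k/\ell)$. Passing from $\mu_x$ to $\mu_x^*$ at most doubles these expectations. This proves (b).

No heavy query is ever sent. So the helper tasks take $O(\log N)$ bits in all. The hub task and the long seed take $O(d)=O(\log N)$ bits. The constants here are absolute. There are at most two helper tasks per level, and their levels add up to at most $16\log N$, so there are $O(\sqrt{\log N})$ tasks. The response thus has $O^*(\sqrt{\log N})$ bits. This proves (c), and completes the proof of Theorem~\ref{thm:lift}.

\subsection{Extension to blow-ups}
For a simple graph $H$, let $H[n]$ be obtained by replacing each vertex with a part of $n$ servers, and each edge with a complete bipartite graph between the two parts. For instance, $K_2[n]=K_{n,n}$.

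\begin{corollary}\label{cor:blow}
Let $H$ be a fixed simple graph with at least one edge. Corollary~\ref{cor:cap} holds with $H[n]$ in place of $K_N$, where $N=n|V(H)|$. The field, the subpacketization and the constants may also depend on $H$.
\end{corollary}
\begin{IEEEproof}
Take a power of two $k\ge\max(2^{r+10},|V(H)|)$, and put $m=2^s=k^8$. Start from a linear scheme for $H[m]^{(r)}$ with normalized download $\delta\le1$. For $n\ge m$, repeat the construction with two changes. The color of a server is now its part, so $h_0$ is not used. The base scheme is mixed with the restriction of Theorem~\ref{thm:null} to $H[m]^{(r)}$, and is then relabeled by independent uniform permutations of the parts. Bundles between non-adjacent parts are taken to be zero.

A trial never fails in Step 1, and $N\ge m\ge4k^2$. So the proofs of correctness, of privacy and of the communication bounds apply as written. The bound on the number of rows in \eqref{eq:base} now holds on average over the colors. This suffices, because the parts have equal size. The lifted scheme thus has normalized download at most $\delta+144\cdot2^r/k$.

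Let $\delta_n^*$ be the infimum of the normalized download on $H[n]^{(r)}$. Keeping the cheapest servers in each part gives $1/|V(H)|\le\delta_1^*\le\delta_m^*\le\delta_n^*$, and $\delta_m^*<1$ by Theorem~\ref{thm:null}. Taking $k$ large and $\delta$ close to $\delta_m^*$ gives a normalized download of at most $(1+\epsilon)\delta_n^*$.
\end{IEEEproof}

\section{Matching Lower Bounds on the Communication}
\label{sec:converse}

In this section the scheme need not be linear, and the file size is arbitrary.

\begin{theorem}\label{thm:converse}
If the storage graph contains $K_{n,n}$, then every PIR scheme satisfies
\[
\Tavg\ge\sum_xH(Q_x,A_x)\ge\frac n{20}\log\log n-O(n),\qquad \Tfix\ge n\log n-O(n).
\]
\end{theorem}

The graphs $K_N$ and $H[n]$, for fixed $H$, contain a balanced complete bipartite graph on a constant fraction of their vertices. So the communication in Corollaries~\ref{cor:cap} and~\ref{cor:blow} has optimal order. With Corollary~\ref{cor:bit}, we also obtain the following.

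\begin{corollary}
For one-bit files on $K_N$ or $K_{N/2,N/2}$, the least possible $\Tavg$ is $\Theta(N\log\log N)$, and the least possible $\Tfix$ is $\Theta(N\log N)$.
\end{corollary}

To prove Theorem~\ref{thm:converse}, fix a copy of $K_{n,n}$, with a left and a right side, and choose one file on each of its edges. We may assume that $n$ is large.

\subsection{Fixed-length messages}
Order each side by increasing $T_x$. For $j\in[n]$, take the first $j$ servers on each side, and let $b_j$ be the largest $T_x$ among these $2j$ servers. Set every file to zero except the $j^2$ chosen files between them.

Write down the responses of these servers to all their possible queries. A server whose longest query has $a$ bits has at most $2^a$ queries, so it contributes at most $2^a(T_x-a)\le2^{T_x}$ bits. By correctness, this table determines all $j^2$ files. Hence $2j\cdot2^{b_j}\ge j^2$, that is, $b_j\ge\log j-1$.

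The value $b_j$ is attained by the $j$-th server of one of the two sides. Summing over $j$ gives $\Tfix\ge\log(n!)-n=n\log n-O(n)$.

\subsection{Variable-length messages}
The inequality $\Tavg\ge\sum_xH(Q_x,A_x)$ is the entropy bound for prefix-free codes. Put $\gamma=\frac2n\sum_xH(Q_x,A_x)$. Each side has at least $n'=\lceil n/2\rceil$ servers with $H(Q_x,A_x)\le\gamma$. We keep $n'$ such servers on each side. If $\gamma$ is small, we will find four of them whose usual queries cannot distinguish two databases.

For a kept server $x$, call a query $\omega$ \textit{frequent} if
\[
\log\frac1{P(Q_x=\omega)}+H(A_x|Q_x=\omega)\le5\gamma .
\]
The left side is nonnegative, and its mean over $\omega$ is $H(Q_x,A_x)$. By Markov's inequality, $Q_x$ is frequent with probability at least $4/5$. By privacy, this holds for every $\theta$. There are at most $2^{5\gamma}$ frequent queries.

For a database $W$, let $g_x(W)$ be the tuple of responses of $x$ to all its frequent queries. For uniform $W$,
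\[
H(g_x(W))\le5\gamma2^{5\gamma}\le b,\qquad\text{where }b=2^{10\gamma}.
\]
Call a value of $g_x$ \textit{typical} if it has probability at least $2^{-4b}$. By Markov's inequality, $g_x(W)$ is typical with probability at least $3/4$. For each $x$, number the typical values by distinct positive integers not exceeding $2^{4b}$.

For a kept left server $x$ and a kept right server $y$, let $e_{xy}$ be the database that has a fixed nonzero value in the chosen file on $\{x,y\}$ and is zero elsewhere. Call $(x,y)$ \textit{good} for $W$ if both $g_x(W+e_{xy})$ and $g_y(W+e_{xy})$ are typical. Since $W+e_{xy}$ is uniform, this happens with probability at least $1/2$. Fix a database $W$ with at least $n'^2/2$ good pairs. Mark each good pair with the numbers of its two typical values. At most $2^{8b}$ different marks occur.

\begin{claim}
The good pairs with a given mark contain no $4$-cycle.
\end{claim}
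\begin{IEEEproof}
Suppose that $(u,v)$, $(u,v')$, $(u',v)$ and $(u',v')$ have the same mark, where $u\neq u'$ and $v\neq v'$. Consider the databases
\[
W'=W+e_{uv}+e_{u'v'},\qquad W''=W+e_{uv'}+e_{u'v}.
\]
At server $u$ they look like $W+e_{uv}$ and $W+e_{uv'}$, so $g_u(W')=g_u(W'')$. The same argument applies to $u'$, $v$ and $v'$. Every other server stores the same data under $W'$ and $W''$.

Let $\theta$ be the chosen file on $\{u,v\}$. With probability at least $1/5$, all four servers receive frequent queries. All responses are then the same under $W'$ and $W''$, although the desired file differs. This contradicts correctness.
\end{IEEEproof}

By the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{kst}, a bipartite graph with $n'$ vertices on each side and no $4$-cycle has at most $n'^{3/2}+n'\le2n'^{3/2}$ edges. Therefore $n'^2/2\le2^{8b}\cdot2n'^{3/2}$, which gives $b\ge(\log n-5)/16$. Hence $10\gamma\ge\log\log n-O(1)$. Since $\sum_xH(Q_x,A_x)=n\gamma/2$, this proves Theorem~\ref{thm:converse}.

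\section{Discussion}
\label{sec:discussion}

On large complete and balanced complete bipartite graphs, one scheme can have almost the best linear rate, a file size independent of $N$, and total communication of optimal order. Variable-length messages, which \cite{ge,sk} use to lower the subpacketization, also lower the communication complexity for one-bit files, by a factor of order $\log N/\log\log N$.

Theorem~\ref{thm:lift} also bears on the search for the capacity. The normalized downloads $\delta_M^*$ of the complete graphs are nondecreasing, and the theorem shows that $\delta_M^*$ lies within $O(M^{-1/9})$ of their limit. Any future improvement in the asymptotic linear rate of $K_N$ can therefore be obtained with bounded subpacketization and short queries, however the improved scheme is first described.

Several questions remain. We have no explicit bound on $L$ in Corollary~\ref{cor:cap}, because it is inherited from a nearly optimal scheme on $K_M$. Linearity is needed to add up the responses of a bucket, and we do not know whether nonlinear schemes have a higher asymptotic rate. Finally, our threshold $M\ge2^{99}$ for simple graphs is far beyond practical sizes, and we have not considered the computation needed for padding. A construction with small constants would be of practical interest.

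\end{document}
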